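# Efficient Inference for Fixed-Design Generalized Linear Models up to Leverage of Order 1/log n: A Complex Weighting and Smoothing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Association studies often screen many covariates and then refit a generalized linear model (GLM) to those retained. A correctly specified linear model gives unbiased estimates for every design. In a GLM, the bias of maximum likelihood can dominate its standard error once the number of covariates passes $\sqrt n$. We determine how far this limit can be moved with no distributional assumption on the design. Our estimator solves the score equations with random complex weights and averages over the weights. We assume independent sub-exponential responses, a correctly specified analytic mean function with positive derivative, and a known bound on the linear predictors. Let $h$ be the largest leverage of the design. If $h\log n$ is below a constant, every contrast is estimated with bias at most $e^{-c/h}$ standard errors. For canonical links, the estimator is asymptotically normal with the Cramér–Rao variance as the sample size and the number of draws grow. The condition is sharp up to the constant. For logistic and Poisson regression there are orthogonal designs, with $h\log n$ a larger constant, on which no estimator attains even the rate $n^{-1/4}$. As a consequence, sample splitting with sure screening and bounded, well-conditioned covariates supports selected models of size of order $n/\log n$, and in general no larger.

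**Keywords:** Bias Correction; Fixed Design; High Dimensional GLMs; Incidental Parameters; Leverage.

## 1. Introduction

Genetic studies of disease usually record far more covariates than subjects. Fei and Li (2019) analyzed a lung cancer study with 1,459 subjects and 13,663 covariates. They selected variables on one half of the sample, fitted a logistic regression on the other half, and averaged over many splits. Such an analysis relies on the selected set containing every active variable. The analyst therefore wants to keep as many variables as the refit can bear.

In a linear model the refit bears a great many. Least squares is unbiased for every design. With identically distributed errors, all contrasts are asymptotically normal once the largest leverage tends to zero (Huber, 1973). The limit for GLMs is less clear. An early version of Fei and Li's paper allowed the model size $d$ to be proportional to $n$, whereas its revision requires $d^2\log d=o(n)$. The same question arises for panel and network data as the incidental parameter problem (Neyman and Scott, 1948).

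Classical likelihood theory needs $d^2/n\to0$, up to logarithms (Portnoy, 1988; He and Shao, 2000). Sur and Candès (2019) and Zhao et al. (2022) treat $d$ proportional to $n$ for Gaussian covariates, but their description fails for general designs (Zhao and Candès, 2022). Bias corrections, such as that of Firth (1993), offer another route. For identically distributed data, the jackknife reaches $d$ of about $n^{2/3}$ (Lin et al., 2024). The iterated bootstrap reaches $n^\alpha$, $\alpha<1$, in models with a suitable Gaussian approximation (Koltchinskii, 2022). For fixed-effect models there are analytic and jackknife corrections (Hahn and Newey, 2004; Fernández-Val and Weidner, 2016), iterated corrections (Dhaene and Weidner, 2023), and moment conditions orthogonal to any fixed order (Bonhomme et al., 2024). We know of no result that covers every fixed design in nearly linear dimension under a leverage condition.

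We give such a result and show that its condition is optimal in order. A data split assigns weight 0 or 1 to each observation. Averaging over splits reduces variance, but it keeps the bias of a single split. We instead use complex weights $\xi$ with
$$\mathbf E\xi=1,\qquad \mathbf E\xi^k=0\quad(k\ge2).$$
These weights cancel the bias to all orders, without our computing or estimating it. Under the regularity conditions of Section 3, which include bounded linear predictors, the bias is exponentially small on every design whose leverages are at most $c_0/\log n$. For canonical links, averaging over the weights then restores full efficiency. A lower bound for logistic and Poisson regression shows that the order $1/\log n$ cannot be improved.

Several ingredients have precedents. Real random weights in estimating equations were studied by Chatterjee and Bose (2005), and the effect of bagging on bias by Buja and Stuetzle (2006). Stefanski (1989) and Novick and Stefanski (2002) add imaginary noise to cancel Gaussian measurement error of known variance. Our weights are multiplicative and need no knowledge of the error law. Our lower bound uses the standard moment-matching method (Lepski et al., 1999; Cai and Low, 2011).

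Section 2 defines the estimator, and Section 3 gives the upper and lower bounds. Section 4 constructs confidence intervals. Section 5 treats subvectors and the case $p>n$. Section 6 gives examples, and Section 7 concludes. All proofs are in the Appendix.

## 2. Method

### 2.1 Notation

Let $X$ be a nonrandom $n\times d$ matrix of rank $d$, with rows $\mathbf x_i$. We observe
$$Y_i=\mu(\eta_i)+\varepsilon_i,\qquad \eta_i=\mathbf x_i\beta^*,\qquad \mathbf E\varepsilon_i=0,\qquad i=1,\dots,n. \tag{1}$$
A canonical GLM has density $\exp\{y\eta_i-A(\eta_i)+c(y)\}$, so that $\mu=A'$ and $\operatorname{Var}(Y_i)=\mu'(\eta_i)$. Put $W=\operatorname{diag}\{\mu'(\eta_i)\}$. In the canonical case, $X^\top WX$ is the Fisher information.

The hat matrix, the largest leverage and the scale of a contrast $a\in\mathbb R^d$ are
$$H=X(X^\top X)^{-1}X^\top,\qquad h=\max_iH_{ii},\qquad s(a)=\{a^\top(X^\top X)^{-1}a\}^{1/2}.$$
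Always $h\ge d/n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $\circ$ for the entrywise product. Scalar functions act on vectors entry by entry.

### 2.2 Proposed estimator

Independently of the data, draw angles $\phi_1,\dots,\phi_n$ independently from the density $(1+\cos\phi)/(2\pi)$ on $(-\pi,\pi)$. Set $\xi_i=2e^{\mathrm i\phi_i}$. If $F$ is continuous on the disc $|u|\le2$ and holomorphic inside it, Cauchy's formula gives
$$\mathbf EF(\xi_i)=F(0)+F'(0). \tag{2}$$
We seek a root $b\in\mathbb C^d$ of
$$\sum_{i=1}^n\xi_i\,\mathbf x_i^\top\{Y_i-\mu(\mathbf x_ib)\}=0. \tag{3}$$

Informally, the bias disappears for the following reason. Suppose the root is holomorphic in $\xi_k$. At $\xi_k=0$ it does not depend on $Y_k$, and its derivative there is affine in $Y_k$. By (2), replacing $Y_k$ with its mean leaves the expected root unchanged. After all $n$ responses have been replaced, $\beta^*$ solves (3) whatever the weights.

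To make this rigorous, all $n$ fitted predictors must stay in a region where $\mu$ is holomorphic. Ordinary perturbation bounds do not ensure this, because $H$ can amplify the maximum norm by a factor of order $\sqrt d$. The root must also be found from the data. We therefore define the estimator by an explicit iteration.

Let $L$ be a known bound on $\|\eta\|_\infty$. Choose $\rho\in(0,1]$ such that $\mu$ extends holomorphically to $\Omega'=\{|\operatorname{Re}z|<L+2,\ |\operatorname{Im}z|<2\rho\}$. Put $\Omega=\{|\operatorname{Re}z|<L+1,\ |\operatorname{Im}z|<\rho\}$. Fix a bounded extension $g:\mathbb C\to\mathbb C$ of the mean function and a barrier $\psi:\mathbb C\to\mathbb C$ with three properties:

- $g=\mu$ and $\psi=0$ on $\Omega$.
- Both commute with conjugation and are smooth as maps of $\mathbb R^2$, with bounded first and second derivatives.
- At each real $x$, their differentials are multiplication by real numbers $g'(x)$ and $\psi'(x)$, and $0<w_-\le g'(x)+\psi'(x)\le w_+$.

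Such functions exist under assumption (A1) below. For a real function $f$, write $f^\sharp(x+\mathrm iy)=f(x)+\mathrm if'(x)\sin y$. Let $f_0$ be smooth, compactly supported and equal to $\mu$ on $[-L-2,L+2]$. Let $f_1$ be smooth, nondecreasing and zero on $[-L-1,L+1]$, with $f_1'=1+\sup|f_0'|$ outside $[-L-2,L+2]$. Let $\chi$ be a smooth, conjugation-invariant cutoff that is compactly supported in $\Omega'$ and equals one on $\Omega$. Then take $g=\chi\mu+(1-\chi)f_0^\sharp$ and $\psi=f_1^\sharp$.

Algorithm 1 is a weighted form of the fixed-Hessian iteration of Böhning and Lindsay (1988).

---
**Algorithm 1** One-time estimator

**Input:** Data $(Y,X)$, and the functions $g,\psi$

1. Draw $\xi_1,\dots,\xi_n$. Set $b_0=0$, $\gamma=1/w_+$ and $T=\lceil1/h\rceil$.
2. For $t=0,\dots,T-1$, compute
$$b_{t+1}=b_t+\gamma(X^\top X)^{-1}X^\top\big[\xi\circ\{Y-g(Xb_t)\}-\psi(Xb_t)\big].$$
3. Return $\tilde\beta=\operatorname{Re}b_T$ if $\|Xb_T\|_\infty\le L+1$, and $\tilde\beta=0$ otherwise.

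---
**Algorithm 2** Smoothed estimator

**Input:** As above, and the number of draws $B$

1. Run Algorithm 1 with $B$ independent weight vectors to obtain $\tilde\beta^1,\dots,\tilde\beta^B$.
2. Return $\hat\beta=B^{-1}\sum_{b=1}^B\tilde\beta^b$.

---

After one QR factorization of $X$, each draw costs $O(Tnd)=O(n^2)$ arithmetic operations and function evaluations.

## 3. Theoretical results

### 3.1 One-time estimator

We use the following assumptions.

**(A1).** The function $\mu$ is real-analytic on $\mathbb R$, with $\mu'>0$. The errors are independent, and $\mathbf E\exp(|\varepsilon_i|/K)\le2$.

**(A2).** $\max_i|\mathbf x_i\beta^*|\le L$, where $L$ is known.

**(A3).** $n\ge3$ and $h\log n\le c_0$.

Here $c_0>0$ is a sufficiently small constant. It depends only on $\mu,K,L,g,\psi$, as do the positive constants $c$ and $C$ below unless stated otherwise.

**Remark 1** *Given (A2), assumption (A1) holds for logistic, probit, Poisson and normal regression. The design need not be random, sparse or incoherent. If $|x_{ij}|\le\rho_0$ and $\lambda_{\min}(X^\top X/n)\ge c_{\min}$, then $h\le\rho_0^2d/(c_{\min}n)$. So (A3) permits $d$ of order $n/\log n$.*

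**Theorem 2** *Under model (1) and (A1)–(A3), for every $a\in\mathbb R^d$,*
$$|\mathbf E\,a^\top\tilde\beta-a^\top\beta^*|\le e^{-c/h}s(a),\qquad \mathbf E(a^\top\tilde\beta-a^\top\beta^*)^2\le Cs(a)^2 .$$

### 3.2 Smoothed estimator

Both bounds pass to $\hat\beta$ by averaging. Smoothing also removes the variance that the weights introduce.

**Theorem 3** *Under model (1) and (A1)–(A3), for every $a\in\mathbb R^d$ and $B\ge1$,*
$$\mathbf E\Big\{a^\top(\hat\beta-\beta^*)-a^\top(X^\top WX)^{-1}X^\top\varepsilon\Big\}^2\le C\Big(h+\frac1B\Big)s(a)^2 .$$
*In particular, in a canonical GLM the mean squared error of $a^\top\hat\beta$ is $1+O(\sqrt{h+1/B})$ times the Cramér–Rao bound $a^\top(X^\top WX)^{-1}a$.*

The linear term is the influence expansion that maximum likelihood has in fixed dimension. The dimension does not appear in the remainder bound.

### 3.3 Sharpness of the leverage condition

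A Hadamard matrix $\mathsf D$ is a $d\times d$ matrix with entries $\pm1$ and $\mathsf D^\top\mathsf D=dI$. One exists whenever $d$ is a power of two.

**Theorem 4** *Consider logistic or Poisson regression, and fix $L>0$ and $\tau\in(0,1/2)$. There is a constant $c_1=c_1(L,\tau)>0$ with the following property. Suppose $d\le n$ and every row of $X$ is a row of $\mathsf D$, with no row used more than $r\le c_1\log n$ times. Then, as $n\to\infty$, uniformly over such designs and over $j$,*
$$\inf_{\check\beta_j}\ \sup_{\beta:\,\|\mathsf D\beta\|_\infty\le L}\mathbf P_\beta\big(|\check\beta_j-\beta_j|\ge n^{-\tau}\big)\ge\tfrac12-o(1).$$
*The infimum is over all estimators, including randomized ones. For logistic regression with fixed $r$, the quantity $n^{-\tau}$ can be replaced by a positive constant.*

If each row is used exactly $r$ times, then $X^\top X=nI$, $h=d/n=1/r$ and $s(e_j)=n^{-1/2}$. On these designs, efficient root-$n$ estimation is possible when $h\log n\le c_0$. No polynomial rate is possible when $h\log n\to\infty$. When $d=n/r$ with $r$ fixed, a logistic coefficient has no uniformly consistent estimator. This is so even though the model is correct and the information matrix is well conditioned.

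## 4. Inference by the smoothed estimator

Suppose that $\operatorname{Var}(Y_i)=\nu(\eta_i)$ for a known, positive, continuously differentiable function $\nu$. Put $\hat\eta=X\hat\beta$, $\hat W=\operatorname{diag}\{\mu'(\hat\eta_i)\}$ and
$$\hat\Sigma=(X^\top\hat WX)^{-1}X^\top\operatorname{diag}\{\nu(\hat\eta_i)\}X(X^\top\hat WX)^{-1}.$$
In a canonical GLM this is the inverse information at $\hat\beta$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5** *Under model (1), (A1)–(A3) and this variance specification,*
$$\sup_{a\ne0}\ \sup_{x\in\mathbb R}\left|\mathbf P\left\{\frac{a^\top(\hat\beta-\beta^*)}{(a^\top\hat\Sigma a)^{1/2}}\le x\right\}-\Phi(x)\right|\le C\Big(h+\frac1B\Big)^{1/3},$$
*where $C$ may also depend on $\nu$.*

The interval
$$a^\top\hat\beta\pm\Phi^{-1}(1-\alpha/2)\,(a^\top\hat\Sigma a)^{1/2}$$
therefore has coverage tending to $1-\alpha$ as $n,B\to\infty$. The convergence is uniform over all contrasts, and over all designs and parameters that satisfy the assumptions.

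## 5. Extension to subvectors and to $p>n$

Joint hypotheses are tested in the usual way.

**Corollary 6** *Under the conditions of Theorem 5, let $Q$ be a $k\times d$ matrix of rank $k$, with $k$ fixed. As $n,B\to\infty$,*
$$(Q\hat\beta-Q\beta^*)^\top(Q\hat\Sigma Q^\top)^{-1}(Q\hat\beta-Q\beta^*)\xrightarrow{d}\chi^2_k.$$

We now return to the setting of Fei and Li (2019). Let $(Y_i,\mathbf x_i)$ be independent and identically distributed, with any number $p$ of covariates. Let $S_0$ be the support of $\beta^*$. Select a set $S$ by any rule on one half of the sample. On the other half, apply Algorithm 2 to the columns in $S\cup\{j\}$. Call the resulting estimate and standard error of coefficient $j$ $\hat\beta_j$ and $\hat\sigma_j$.

**Corollary 7** *Suppose that (1), (A1), (A2) and the variance specification hold conditionally on the covariates. Suppose also that $|x_{ij}|\le\rho_0$ and $\lambda_{\min}(\mathbf E\,\mathbf x_i^\top\mathbf x_i)\ge c_{\min}>0$. There is a constant $c_2>0$, depending only on $c_0,\rho_0,c_{\min}$, such that*
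$$\mathbf P\big(S\supseteq S_0,\ |S|\le c_2n/\log n\big)\to1$$
*implies $(\hat\beta_j-\beta_j^*)/\hat\sigma_j\xrightarrow{d}N(0,1)$ as $n,B\to\infty$, uniformly in $j$.*

*For logistic and Poisson regression, with $\rho_0=c_{\min}=1$, no estimator is uniformly root-$n$ consistent under these conditions if $c_2$ is replaced by a sufficiently large constant.*

## 6. Examples

In each example the responses are independent given the design, and (A1), (A2) and the variance specification are assumed.

**Example 1** considers an $N\times M$ panel with row effects, column effects and a fixed number of covariates. The effects contribute leverage $1/N+1/M-1/(NM)$. The covariates add $O\{1/(NM)\}$ if their doubly centered versions are bounded and well conditioned. Theorem 5 then gives valid logit, probit or Poisson inference once $\min(N,M)\ge C\log(NM)$.

**Example 2** considers the Bradley–Terry model on a connected graph, with one comparison per edge and one score fixed at zero. The leverage of an edge is its effective resistance (Spielman and Srivastava, 2011). This is at most $2/(\lambda_2D)$, where $D$ is the minimum degree and $\lambda_2$ is the spectral gap of the normalized Laplacian. Every contrast of the scores therefore has an efficient normal interval when $\lambda_2D\ge C\log n$.

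**Example 3** considers $d$ strata of $r$ subjects each, with a separate log odds in each stratum and the average log odds as the target. This is the design of Theorem 4 in another parameterization. The maximum likelihood estimator has a leading bias term of order $1/r$ in general, so its usual theory needs $r\gg d$. Theorems 3 and 4 show that $r$ of order $\log d$ is both sufficient and necessary for root-$n$ estimation.

## 7. Conclusions

For logistic and Poisson regression with bounded linear predictors, $1/\log n$ is the order of the largest leverage at which root-$n$ inference is possible on every design. Below this level, a randomly weighted and smoothed fit is efficient for all contrasts.

The results have limits. The constants in the upper and lower bounds do not match. The lower bound is for the worst design, and particular designs may allow larger leverage. The analysis uses a correct mean model and a known bound on the linear predictors, and efficiency is claimed only for canonical links. We have not studied numerical performance.

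## 8. Appendix

We first define an auxiliary sequence, then prove the theorems, and finally state and prove Lemmas 8–12. The lemmas do not use the theorems.

### 8.1 Conventions and an auxiliary sequence

A quantity is *negligible* if it is at most $e^{-c/h}$. By (A3), a bound $Cn^ke^{-c/h}$ with fixed $k$ is negligible once $c_0$ is small enough. We reduce $c_0$ in this way finitely many times. Note that $T\le n$. For a random vector $U$, write $\|U\|_{L^q}=(\mathbf E\|U\|^q)^{1/q}$.

Let $V$ be the column space of $X$, let $V_{\mathbb C}=V+\mathrm iV$, and let $H_i$ be column $i$ of $H$. Then $\|H_i\|^2=H_{ii}\le h$, and
$$z_i=H_i^\top z,\qquad\|z\|_\infty\le\sqrt h\,\|z\|\qquad(z\in V_{\mathbb C}). \tag{4}$$
Differentials and adjoints are taken over $\mathbb R$, with inner product $\operatorname{Re}\sum_i\bar p_iz_i$.

Fix a smooth radial cutoff $\chi_0$ that equals one on $|z|\le1$ and zero on $|z|\ge2$. For real $m$ and $\delta\in(0,1]$, define
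$$g_m(z)=g(m)+g'(m)(z-m)+\chi_0\Big(\frac{z-m}\delta\Big)\{g(z)-g(m)-g'(m)(z-m)\},$$
and define $\psi_m$ in the same way. By Taylor's formula, there is a constant $C_1\ge1$, independent of $m$ and $\delta$, that bounds $|g|$, the first two derivatives of $g$ and $\psi$, and the second derivatives of $g_m$ and $\psi_m$. Thus
$$g_m(z)=g(z)\ \text{ if }|z-m|\le\delta,\qquad \|Dg_m(z)-g'(m)\|\le C_1\min(2\delta,|z-m|), \tag{5}$$
and the same holds for $\psi_m$. Set
$$\lambda=\frac{w_-}{4w_+},\qquad \delta=\min\Big(\frac\rho4,\frac{\lambda}{6\gamma C_1}\Big),\qquad R=\frac\kappa h .$$
The small constant $\kappa\in(0,1)$ is fixed in Lemmas 9 and 11. After that, $c_0$ is taken small enough that $C_1\le R\le n$.

For $\omega\in\mathbb R^n$, define
$$\mathcal K(\omega)=\big\{\zeta\in\mathbb C^n:\ \|\zeta\|_\infty\le2,\ \ \gamma\|H\operatorname{diag}\{(\zeta_i-1)\omega_i\}H\|\le\lambda\big\}.$$
This set is nonempty, closed, convex and invariant under conjugation.

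For $0\le k\le n$, define the hybrid response
$$Y^{(k)}=\big(Y_1,\dots,Y_k,\mu(\eta_{k+1}),\dots,\mu(\eta_n)\big).$$
Given $k$ and a nonrandom start $z_0\in V$, the *actual sequence* is
$$z_{t+1}=\mathcal M(z_t),\qquad \mathcal M(z)=z+\gamma H\big[\xi\circ\{Y^{(k)}-g(z)\}-\psi(z)\big].$$
Algorithm 1 is the case $k=n$ and $z_0=0$, with $z_t=Xb_t$.

Let $y_i=Y_i^{(k)}\mathbf 1\{|Y_i^{(k)}|\le R\}$. These variables are independent, and $\mathbf Ee^{|y_i|/K'}\le2$ for a constant $K'$. The *auxiliary sequence* starts at $\tilde z_0=z_0$. Given $\tilde z_t$, put $m_t=\mathbf E\tilde z_t$ and let $\zeta_t$ be the Euclidean projection of $\xi$ onto $\mathcal K(g'(m_t))$. Then set
$$\tilde z_{t+1}=\mathcal M_t(\tilde z_t),\qquad \mathcal M_t(z)=z+\gamma H\big[\zeta_t\circ\{y-g_{m_t}(z)\}-\psi_{m_t}(z)\big].$$
Replacing $\xi$ by $\bar\xi$ preserves its law and conjugates $\tilde z_t$. Hence each $m_t$ is real and the recursion is well defined. The $m_t$ are nonrandom, and are held fixed when we vary $\xi$ or $y$.

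Let $J_t$ be the differential of $\mathcal M_t$ at $\tilde z_t$, acting on $V_{\mathbb C}$. Define the event
$$\mathcal E=\big\{\|Y^{(k)}\|_\infty\le R;\quad \xi\in\mathcal K(g'(m_t))\ \text{ and }\ \|\tilde z_t-m_t\|_\infty\le\delta\ \text{ for all }t\le T\big\}.$$
By (5) and induction, $z_t=\tilde z_t$ for all $t\le T$ on $\mathcal E$.

### 8.2 Proofs of the main results

**Proof of Theorem 2.** Take $k=n$. Let $z_t,\tilde z_t,m_t,\mathcal E$ refer to the start $\eta$, and let $z_t',m_t',\mathcal E'$ refer to the start $0$. Define the nonrandom vectors
$$\omega_t=\int_0^1g'\{m_t+s(m_t'-m_t)\}\,ds,\qquad \omega_t'=\int_0^1\psi'\{m_t+s(m_t'-m_t)\}\,ds.$$
Let $\mathcal G$ be the intersection of $\mathcal E$, $\mathcal E'$ and the events $\{\xi\in\mathcal K(\omega_t)\}$ for $t<T$. Its complement has negligible probability by Lemmas 8(a) and 10.

On $\mathcal G$, each point of the segment from $z_t$ to $z_t'$ is within $\delta$, in maximum norm, of the corresponding point on the segment from $m_t$ to $m_t'$. The differentials of $g$ and $\psi$, averaged over the first segment, are thus within $C_1\delta$ of $\omega_t$ and $\omega_t'$ in each coordinate. Lemma 8(b) gives
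$$\|z_T'-z_T\|\le(1-2\lambda)^TL\sqrt n,$$
which is negligible. By Lemma 11, $\|m_T-\eta\|$ is negligible too. So on $\mathcal G$ we have $\|z_T'\|_\infty\le L+3\delta$ and $X\tilde\beta=\operatorname{Re}z_T'$.

Always $\|X\tilde\beta\|\le(L+1)\sqrt n$. Lemmas 10 and 11 give $\|\tilde z_T\|_{L^4}\le C\sqrt n$. Hölder's inequality on $\mathcal G^c$ now yields
$$\|X\tilde\beta-\operatorname{Re}\tilde z_T\|_{L^2}\le e^{-c/h}. \tag{6}$$

Scale $a$ so that $s(a)=1$, and put $v=X(X^\top X)^{-1}a$. Then $v\in V$, $\|v\|=1$ and $a^\top b=v^\top Xb$ for every $b$. The bias bound follows from (6) and Lemma 11. The second moment bound follows from these and Lemma 10. ∎

**Proof of Theorem 3.** Keep this notation, and put $u=X(X^\top WX)^{-1}a$. Then $u\in V$ and $HWu=v$, so $\|u\|\le1/w_-$.

Let $f=v^\top\operatorname{Re}\tilde z_T$, and let $\bar f$ be its average over the $B$ weight vectors. By (6) and Minkowski's inequality, $\|a^\top\hat\beta-\bar f\|_{L^2}$ is negligible. The draws are conditionally independent given $Y$. Lemma 10 therefore gives $\mathbf E(\bar f-\mathbf E_\xi f)^2\le C/B$.

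Since $\mathbf Ef=v^\top m_T$, Lemma 12 gives
$$\mathbf E\{\mathbf E_\xi f-v^\top m_T-u^\top(y-\mathbf Ey)\}^2\le Ch .$$
By Lemma 11, $|v^\top m_T-a^\top\beta^*|$ is negligible. Finally,
$$\mathbf E\{u^\top(y-\mathbf Ey-\varepsilon)\}^2\le\sum_iu_i^2\,\mathbf E\big[Y_i^2\mathbf 1\{|Y_i|>R\}\big],$$
which is negligible by (A1). Together these bounds prove the expansion.

In a canonical GLM, $\operatorname{Var}(u^\top\varepsilon)=a^\top(X^\top WX)^{-1}a\ge1/w_+$. The last assertion follows from the triangle inequality in $L^2$. ∎

**Proof of Theorem 4.** Choose an interval $[p_0,p_0+\ell]\subset\mu([-L,L])\cap(0,1)$ with $\ell>0$. For an odd integer $N$, put mass $2^{1-N}\binom Nk$ at $p_0+k\ell/N$, for $0\le k\le N$. Let $\pi_+$ and $\pi_-$ be the probability measures formed by the odd and the even $k$. The integral formula for finite differences gives
$$\int F\,d(\pi_+-\pi_-)=2\Big(\frac{\ell}{2N}\Big)^N\int_{[0,1]^N}F^{(N)}\Big(p_0+\frac\ell N\sum_it_i\Big)dt . \tag{7}$$
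For odd $N$, the $N$th derivatives of both $\log$ and $\operatorname{logit}$ are at least $(N-1)!$ on $(0,1)$. Since $N!\ge(N/e)^N$ and $N\le2^N$,
$$\Gamma:=\int\mu^{-1}\,d(\pi_+-\pi_-)\ge2\Big(\frac{\ell}{4e}\Big)^N .$$

Next regard a Bernoulli or Poisson mass function as a function of its mean. Its $k$th derivative has $\ell_1$ norm at most $2^k$. By Leibniz's rule, the $N$th derivative of the joint mass function of at most $r$ independent copies has $\ell_1$ norm at most $(2r)^N$. By (7), the $\pi_+$ and $\pi_-$ mixtures of this joint law are within total variation distance $(r/N)^N$.

Define priors $\Pi_\pm$ as follows. Independently for $l=1,\dots,d$, draw $\mu\{(\mathsf D\beta)_l\}$ from $\pi_\pm$ if $\mathsf D_{lj}=1$, and from $\pi_\mp$ otherwise. Both priors are supported on $\|\mathsf D\beta\|_\infty\le L$. Because $\beta_j=d^{-1}\sum_l\mathsf D_{lj}(\mathsf D\beta)_l$, the two prior means of $\beta_j$ differ by $\Gamma$. Its prior variances are at most $L^2/d\le L^2r/n$. The two marginal laws of $Y$ are within total variation distance $d(r/N)^N$.

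Put $\tau'=\tau/\log(4e/\ell)$. Let $N$ be the largest odd integer with $(\ell/4e)^N\ge2n^{-\tau}$. Then $N=\tau'\log n-O(1)$ and $\Gamma\ge4n^{-\tau}$. With $c_1=\tfrac12\tau'e^{-2/\tau'}$, for large $n$ the total variation distance is at most $ne^{-2N/\tau'}=O(1/n)$.

Under either prior, $\beta_j$ is within $n^{-\tau}/2$ of its prior mean with probability tending to one. Compare $\check\beta_j$ with the midpoint of the two prior means. This test is correct whenever that event holds and $|\check\beta_j-\beta_j|<n^{-\tau}$. The two error probabilities of any test sum to at least $1-o(1)$, which proves the bound.

For logistic regression with fixed $r$, take a fixed odd $N>r$. The joint mass function is a polynomial of degree at most $r$ in the mean, so the two marginal laws coincide. The same argument then applies with $\Gamma/4$ in place of $n^{-\tau}$. ∎

**Proof of Theorem 5.** Scale $a$ so that $s(a)=1$. Let $u$ be as above, and put $\hat u=X(X^\top\hat WX)^{-1}a$. Write
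$$\sigma^2=\sum_i\nu(\eta_i)u_i^2,\qquad\hat\sigma^2=\sum_i\nu(\hat\eta_i)\hat u_i^2=a^\top\hat\Sigma a .$$
Since $HWu=v$, both $\|u\|$ and $\sigma$ are bounded above and away from zero.

By construction $\|\hat\eta\|_\infty\le L+1$. Theorem 2, applied to the contrast $\mathbf x_i^\top$, gives $\mathbf E(\hat\eta_i-\eta_i)^2\le Ch$. Moreover,
$$\hat u-u=X(X^\top\hat WX)^{-1}X^\top(W-\hat W)u .$$
It follows that $|\hat\sigma-\sigma|\le C\|(\hat\eta-\eta)\circ u\|$. As $u$ is nonrandom, $\mathbf E(\hat\sigma-\sigma)^2\le Ch$.

By (4), $\sum_i|u_i|^3\le C\sqrt h$. The Berry–Esseen theorem puts $u^\top\varepsilon/\sigma$ within Kolmogorov distance $C\sqrt h$ of $N(0,1)$.

Let $\Delta=(h+1/B)^{1/3}$. We may assume $\Delta\le1/2$. By Chebyshev's inequality, outside an event of probability $C\Delta$, the remainder in Theorem 3 is at most $\Delta\sigma$ and $|\hat\sigma/\sigma-1|\le\Delta$. The result follows because $\sup_x|\Phi\{x\pm\Delta(1+|x|)\}-\Phi(x)|\le C\Delta$. ∎

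**Proof of Corollary 6.** Let $\Sigma$ be the analogue of $\hat\Sigma$ at $\eta$. The statistic is unchanged if $Q$ is multiplied on the left by an invertible matrix, so we may assume $Q\Sigma Q^\top=I_k$. The preceding proof and polarization give $Q\hat\Sigma Q^\top\to I_k$ in probability. Theorem 5 and the Cramér–Wold device give $Q(\hat\beta-\beta^*)\xrightarrow{d}N(0,I_k)$. ∎

**Proof of Corollary 7.** Condition on the selection half, and suppose the event in the statement holds. Let $n_1$ be the size of the other half, and put $d=|S\cup\{j\}|$. The model on these columns is correct and has the same linear predictors.

We use the matrix Chernoff bound (Tropp, 2012). It concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, whose mean is at least $mI$. It states that the smallest eigenvalue of the sum is below $m/2$ with probability at most $de^{-m/(8b)}$.

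Take $b=\rho_0^2d$ and $m=n_1c_{\min}$. For small $c_2$ this probability tends to zero. Outside the exceptional event, $h\le2\rho_0^2d/(n_1c_{\min})\le c_0/\log n_1$. Now apply Theorem 5 conditionally on the design.

For the converse, let $\mathbf x_i$ be uniform on the rows of $\mathsf D$, with $p=d$, and let $S$ contain all columns. Choose $d$ to be a power of two between $C_2n/\log n$ and $2C_2n/\log n$. A given row occurs at least $k$ times with probability at most $\{en/(dk)\}^k$. For large $C_2$, with probability tending to one no row occurs more than $c_1\log n$ times. The priors in the proof of Theorem 4 do not depend on $X$, so that proof applies conditionally, with $\tau=1/4$. ∎

### 8.3 Lemmas

**Lemma 8 (Contraction)** *Let $\omega,\omega'\in\mathbb R^n$ be nonrandom, with $|\omega_i|\le C_1$ and $w_-\le\omega_i+\omega_i'\le w_+$.*

*(a) $\mathbf P\{\xi\notin\mathcal K(\omega)\}$ is negligible.*

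*(b) Let $\zeta\in\mathcal K(\omega)$. Let $A_i$ and $A_i'$ be real-linear maps of $\mathbb C$ within $2C_1\delta$ of multiplication by $\omega_i$ and $\omega_i'$. Then the map $z\mapsto z-\gamma H(\zeta_iA_iz_i+A_i'z_i)_{i\le n}$ has norm at most $1-2\lambda$ on $V_{\mathbb C}$.*

*In particular, $\|J_t\|\le1-2\lambda$, and $\mathcal M_t$ is $(1-2\lambda)$-Lipschitz on $V_{\mathbb C}$. If $\xi\in\mathcal K(g'(m_t))$, then $\mathcal M$ is $(1-2\lambda)$-Lipschitz on $\{z\in V_{\mathbb C}:\|z-m_t\|_\infty\le2\delta\}$.*

**Proof.** (a) We use the matrix Hoeffding inequality (Tropp, 2012). Let $Z_i$ be independent, centered, symmetric $n\times n$ matrices with $Z_i^2\preceq B_i^2$ for nonrandom $B_i$. Then
$$\mathbf P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2n\exp\Big\{-x^2\Big/\Big(8\Big\|\sum_iB_i^2\Big\|\Big)\Big\}.$$
Apply this to the real and imaginary parts of $\sum_i(\xi_i-1)\omega_iH_iH_i^\top$, using $\sum_i(H_iH_i^\top)^2\preceq hH$.

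(b) The map is a sum of three terms. The first is $H-\gamma H\operatorname{diag}(\omega+\omega')H$, of norm at most $1-4\lambda$. The second is $-\gamma H\operatorname{diag}\{(\zeta_i-1)\omega_i\}H$, of norm at most $\lambda$. The remainder has norm at most $6\gamma C_1\delta\le\lambda$. The final assertions follow from (5) and integration along segments. ∎

The next lemma shows that single responses have little influence, both individually and in total. Write $y^{i,u}$ for $y$ with coordinate $i$ replaced by the scalar $u$.

**Lemma 9 (Sensitivity)** *Fix $\xi$, $t\le T$ and a unit vector $v\in V$. Let $f(y)$ be the real or imaginary part of $v^\top\tilde z_t$, as a function on $[-R,R]^n$. For distinct $u,u'\in[-R,R]$, put $q_i(u,u')=\{f(y^{i,u})-f(y^{i,u'})\}/(u-u')$. Define*
$$\ell_i(y)=\sup_{u\ne u'}|q_i(u,u')|,\qquad e_i(y)=\sup_{u\ne u'}\frac{|q_i(u,u')-\partial_if(y)|}{\max(|u-y_i|,|u'-y_i|)} .$$
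*If $\kappa$ is small enough, then for every $y$,*
$$\max_i\ell_i\le C\sqrt h,\qquad\sum_i\ell_i^2\le C,\qquad\sum_ie_i^2\le Ch^2 .$$

**Proof.** Fix $y$. For each $i$ choose a pair $u_i\ne u_i'$ in $[-R,R]$, and put $s_i=\max(|u_i-y_i|,|u_i'-y_i|)\in(0,2R]$. Let $D_t:\mathbb R^n\to V_{\mathbb C}$ be the matrix with columns
$$d_{t,i}=\{\tilde z_t(y^{i,u_i})-\tilde z_t(y^{i,u_i'})\}/(u_i-u_i').$$
Lemma 8 gives $\|d_{t+1,i}\|\le(1-2\lambda)\|d_{t,i}\|+2\gamma\sqrt h$. Since $d_{0,i}=0$,
$$\|d_{t,i}\|\le\gamma\sqrt h/\lambda . \tag{8}$$
Let $\Lambda_t$ be the supremum of $\|D_t\|$ over all choices of the pairs. It is finite by (8).

Let $d_{t,i}'$ and $d_{t,i}''$ be the columns for the pairs $(u_i,y_i)$ and $(u_i',y_i)$. If the two members of such a pair coincide, use $d_{t,i}$ instead. Expand $\mathcal M_t$ around $\tilde z_t(y)$. The bound on the second derivatives gives
$$D_{t+1}=J_tD_t+\gamma H\operatorname{diag}(\zeta_t)+HN_t\operatorname{diag}(s_i), \tag{9}$$
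where
$$|(N_t)_{ji}|\le C\big\{|(d_{t,i})_j|^2+|(d'_{t,i})_j|^2+|(d''_{t,i})_j|^2\big\}.$$

By (8), the absolute column sums of $N_t$ are at most $Ch$. By (4),
$$\sum_i|(d_{t,i})_j|^2=\sum_i|H_j^\top d_{t,i}|^2\le2h\Lambda_t^2,$$
and the same holds for $d'$ and $d''$. So the absolute row sums are at most $Ch\Lambda_t^2$. The operator norm of a matrix is at most the geometric mean of its largest absolute row and column sums. Hence $\|N_t\|\le Ch\Lambda_t$, with $C$ independent of $\kappa$.

Now (9) gives $\Lambda_{t+1}\le(1-2\lambda+2C\kappa)\Lambda_t+2\gamma$. Choose $\kappa$ so that $2C\kappa\le\lambda$. Then $\Lambda_t\le2\gamma/\lambda$ for all $t$.

The Jacobian $\dot D_t=\partial\tilde z_t/\partial y$ satisfies (9) without the last term. So $E_t=(D_t-\dot D_t)\operatorname{diag}(1/s_i)$ obeys $E_{t+1}=J_tE_t+HN_t$, which gives $\|E_t\|\le Ch$. Multiply $D_t$ and $E_t$ by $v^\top$. The pairs can be chosen separately for each $i$, so taking suprema proves the three bounds. ∎

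**Lemma 10 (Concentration)** *For every $k$ and every start $z_0\in V$, the probability $\mathbf P(\mathcal E^c)$ is negligible, and*
$$\|v^\top(\tilde z_t-m_t)\|_{L^4}\le C\|v\|\qquad(v\in V,\ t\le T).$$
*The constants do not depend on $k$, $z_0$ or $t$.*

**Proof.** *Fluctuation in $y$.* This step is the entropy argument of Maurer and Pontil (2021). Fix $\xi$, and take $f$ as in Lemma 9. Write $\mathbf E_i$ for integration over $y_i$, and $\operatorname{Ent}U=\mathbf E(U\log U)-\mathbf EU\log\mathbf EU$.

For $|\vartheta|\le c/\sqrt h$, put $U_i=\vartheta(f-\mathbf E_if)$. Then $|U_i|\le|\vartheta|\ell_i(|y_i|+\mathbf E|y_i|)$, and $|\vartheta|\ell_i\le1/(2K')$ for small $c$. Therefore
$$\operatorname{Ent}_i(e^{\vartheta f})\le e^{\vartheta\mathbf E_if}\,\mathbf E_i(U_ie^{U_i}-e^{U_i}+1)\le e^{\vartheta\mathbf E_if}\,\mathbf E_i(U_i^2e^{|U_i|})\le C\vartheta^2\ell_i^2\,\mathbf E_ie^{\vartheta f}.$$
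The number $\ell_i$ does not depend on $y_i$. Subadditivity of entropy and Lemma 9 thus give $\operatorname{Ent}_y(e^{\vartheta f})\le C\vartheta^2\mathbf E_ye^{\vartheta f}$.

Integrating this differential inequality (Herbst's argument; Boucheron et al., 2013) gives $\log\mathbf E_ye^{\vartheta(f-\mathbf E_yf)}\le C\vartheta^2$ on the same range of $\vartheta$. Put $G_t(\xi)=\mathbf E_y\tilde z_t$. Then
$$\{\mathbf E_y|v^\top(\tilde z_t-G_t)|^q\}^{1/q}\le C\sqrt q\,\|v\|\qquad(v\in V,\ 2\le q\le1/h). \tag{10}$$

*Fluctuation in $\xi$.* Put $Z(\xi)=\max_{1\le t\le T}\|G_t(\xi)-m_t\|_\infty$. This function is continuous on a compact set, hence bounded.

Let $r_t=y-g_{m_t}(\tilde z_t)$. Since $g$ is bounded, $|g_m(z)|\le C(1+|z-m|)$. By (4) and (10), $\mathbf E_y|r_{t,i}|^2\le C(1+Z)^2$.

Take another weight vector $\xi'$, with projections $\zeta_t'$. Lemma 8 gives
$$\|\tilde z_{t+1}(\xi')-\tilde z_{t+1}(\xi)\|\le(1-2\lambda)\|\tilde z_t(\xi')-\tilde z_t(\xi)\|+\gamma\|(\zeta_t'-\zeta_t)\circ r_t\| .$$
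The projections do not depend on $y$, and $\|\zeta_t'-\zeta_t\|\le\|\xi'-\xi\|$. Taking $\mathbf E_y$ and summing the geometric series, we obtain
$$\|G_t(\xi')-G_t(\xi)\|\le C\{1+Z(\xi)\}\,\|\xi'-\xi\| .$$

Each $\xi_i$ can be written as a Lipschitz function of a standard normal variable, through the quantile transform. Indeed, at tail probability $u\to0$ the density of $\phi_i$ is of order $u^{2/3}$, while the normal density is of order $u\sqrt{\log(1/u)}$.

For a Lipschitz function $F$ of a standard normal vector and $q\ge2$, we have $\|F-\mathbf EF\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ (Pisier, 1986). Hence
$$\|v^\top(G_t-m_t)\|_{L^q}\le C\sqrt q\,(1+\|Z\|_{L^q})\|v\| . \tag{11}$$

*Closing the bound.* Take $q=c_*/h$ for a small constant $c_*$. Then take $c_0$ so small that $q\ge4\log n$. The variable $Z$ is a maximum of at most $n^2$ terms. Applying (11) with $v=H_i$ gives
$$\|Z\|_{L^q}\le Cn^{2/q}\sqrt{c_*}\,(1+\|Z\|_{L^q}),\qquad n^{2/q}\le e^{1/2}.$$
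For small $c_*$ this forces $\|Z\|_{L^q}\le1$.

Now (10) and (11) give $\|\tilde z_{t,i}-m_{t,i}\|_{L^q}\le C\sqrt{c_*}\le\delta/e$, again for small $c_*$. By Markov's inequality,
$$\mathbf P(|\tilde z_{t,i}-m_{t,i}|>\delta)\le e^{-c_*/h}.$$
A union bound, Lemma 8(a) and (A1) show that $\mathbf P(\mathcal E^c)$ is negligible. The moment bound follows from (10) and (11) with exponent 4. ∎

So far the centers $m_t$ could lie anywhere. The next lemma uses (2) to locate them.

**Lemma 11 (Centering)** *Let $m_t^{(k)}$ be the centers for the response $Y^{(k)}$ and the start $z_0=\eta$. If $\kappa$ is small enough, then $\max_{k\le n,\,t\le T}\|m_t^{(k)}-\eta\|$ is negligible.*

**Proof.** Write $z_t^{(k)}$, $\tilde z_t^{(k)}$ and $\mathcal E_k$ for the corresponding sequences and event. For $k=0$ every residual is zero, so $m_t^{(0)}=\eta$ for all $t$.

We use induction on $t$, the case $t=0$ being trivial. Assume only that
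$$\|m_s^{(k)}-\eta\|_\infty\le\delta\qquad\text{for all }s<t\text{ and all }k.$$
We show that $\|m_t^{(k)}-\eta\|$ is negligible, with constants independent of $t$. For small $c_0$ this also renews the hypothesis.

Fix $k\ge1$. For $|u|\le2$ and $x\in[-R,R]$, let $z_s(u,x)$ be the actual sequence for $Y^{(k)}$ with $(\xi_k,Y_k)$ replaced by $(u,x)$. Let $\mathcal A$ be the event that

- $|Y_i|\le R$ for all $i<k$, and
- $z_s(u,x)\in\Omega^n$ for all $s<t$ and all such $(u,x)$.

This event is independent of $(\xi_k,Y_k)$. On $\mathcal A$, one more step of the iteration gives $\|z_t(u,x)\|\le Cn^{3/2}$.

*The event $\mathcal E_k$ is contained in $\mathcal A$.* On $\mathcal E_k$, the replacement changes the map $\mathcal M$ by at most $4\gamma(R+C_1)\sqrt h\le8\gamma R\sqrt h$ in norm. Choose $\kappa$ so that $4\gamma\kappa/\lambda\le\delta$. We claim that, for $s\le t$,
$$\|z_s(u,x)-z_s^{(k)}\|\le4\gamma R\sqrt h/\lambda .$$
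This holds at $s=0$. If it holds at $s$, then by (4) the two vectors differ by at most $\delta$ in maximum norm. Both therefore lie within $2\delta$ of $m_s^{(k)}$, and Lemma 8 gives the claim at $s+1$. It follows that $\|z_s(u,x)-\eta\|_\infty\le3\delta<\rho$ for $s<t$. So $\mathcal A$ holds.

*Replacement of $Y_k$.* On $\mathcal A$, the first $t$ steps evaluate $g$ and $\psi$ only in $\Omega$, where $g=\mu$ and $\psi=0$. So $u\mapsto z_t(u,x)$ is continuous on the closed disc and holomorphic inside it.

The vectors $z_s(0,x)$ do not depend on $x$. The derivatives $\dot z_s=\partial_uz_s(0,x)$ satisfy
$$\dot z_{s+1}=P_s\dot z_s+\gamma H_k\{x-\mu(z_{s,k}(0,x))\},\qquad\dot z_0=0,$$
with matrices $P_s$ that do not depend on $x$. By (2), the function
$$x\mapsto\mathbf E_{\xi_k}z_t(\xi_k,x)=z_t(0,x)+\dot z_t$$
is affine. It is bounded by $Cn^{3/2}$ on $[-R,R]$ and $R\ge1$, so its slope is also at most $Cn^{3/2}$.

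Put
$$U=\mathbf 1_{\mathcal A}\,z_t(\xi_k,y_k),\qquad U'=\mathbf 1_{\mathcal A}\,z_t(\xi_k,\mu(\eta_k)).$$
By (A1), $|\mathbf Ey_k-\mu(\eta_k)|$ is negligible. Hence $\|\mathbf EU-\mathbf EU'\|$ is negligible.

*Comparison with the centers.* Outside an event of negligible probability $p$, we have $U=\tilde z_t^{(k)}$ and $U'=\tilde z_t^{(k-1)}$. Lemma 10 and the Cauchy–Schwarz inequality give
$$\|\mathbf EU-m_t^{(k)}\|\le\big(Cn^{3/2}+\|m_t^{(k)}\|\big)p+C\sqrt{np}.$$
Also $\|m_t^{(k)}\|\le Cn^{3/2}+\|\mathbf EU-m_t^{(k)}\|$ and $p\le1/2$. So the left side is negligible. The same argument applies to $\|\mathbf EU'-m_t^{(k-1)}\|$.

Thus $\|m_t^{(k)}-m_t^{(k-1)}\|$ is negligible. Summing over $k$ completes the induction. ∎

**Lemma 12 (Linearization)** *Take $k=n$ and $z_0=\eta$. Let $v\in V$ be a unit vector, let $u\in V$ solve $HWu=v$, and put $f=v^\top\operatorname{Re}\tilde z_T$. Then $F(y)=\mathbf E_\xi f-u^\top y$ has variance at most $Ch$.*

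**Proof.** Put $J=H-\gamma HWH$, so that $\|J\|\le1-4\lambda$. Let $p\in V$ be nonrandom. Since $g'(\eta_i)=W_{ii}$ and $\psi'(\eta_i)=0$, (5) gives
$$\|(J_t^*-J)p\|\le\gamma\|H\{(\bar\zeta_t-1)\circ Wp\}\|+C\big\|(|\tilde z_t-m_t|+|m_t-\eta|)\circ p\big\| .$$
We have $\zeta_t=\xi$ except with negligible probability. By independence,
$$\mathbf E\|H\{(\bar\xi-1)\circ Wp\}\|^2=3\sum_iH_{ii}W_{ii}^2p_i^2\le Ch\|p\|^2 .$$
Lemmas 10 and 11 bound the mean square of the second term by $Ch\|p\|^2$. Hence
$$\|(J_t^*-J)p\|_{L^2}\le C\sqrt h\,\|p\| . \tag{12}$$

Define $p_{T-1}=p^\circ_{T-1}=v$, $p_{t-1}=J_t^*p_t$ and $p^\circ_{t-1}=Jp_t^\circ$. The chain rule gives
$$\partial f/\partial y_i=\gamma\sum_{t<T}\operatorname{Re}(\bar p_{t,i}\,\zeta_{t,i}).$$
The vectors $p_t^\circ$ are nonrandom. By (12) and Lemma 8,
$$\|p_{t-1}-p^\circ_{t-1}\|_{L^2}\le(1-2\lambda)\|p_t-p_t^\circ\|_{L^2}+C\sqrt h\,(1-2\lambda)^{T-1-t}.$$
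Summing over $t$ gives $\sum_t\|p_t-p_t^\circ\|_{L^2}\le C\sqrt h$.

Since $\gamma v=u-Ju$, the sum $\gamma\sum_{t<T}p_t^\circ$ telescopes. It differs from $u$ by at most $(1-4\lambda)^T\|u\|$, which is negligible. Therefore $\mathbf E\|\nabla_yf-u\circ\operatorname{Re}\xi\|^2\le Ch$. As $\mathbf E\xi_i=1$, Jensen's inequality gives
$$\mathbf E\|\nabla F(y)\|^2\le Ch . \tag{13}$$

It remains to pass from derivatives to a variance. Let $V_i$ be the conditional variance of $F$ given all coordinates except $y_i$. Put $\bar e_i=\mathbf E_\xi e_i$, with $e_i$ from Lemma 9, so that $\sum_i\bar e_i^2\le Ch^2$. For independent copies $U,U'$ of $y_i$,
$$|F(y^{i,U})-F(y^{i,U'})|\le|U-U'|\big\{|\partial_iF(y)|+\bar e_i(y)(|U|+|U'|+|y_i|)\big\}.$$
It follows that $V_i\le C(\partial_iF)^2+C(1+y_i^2)\bar e_i^2$.

Choose a constant $C'$ with $\mathbf P(|y_i|\le C')\ge1/2$ for all $i$. Because $V_i$ is independent of $y_i$,
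$$\mathbf EV_i\le2\,\mathbf E\big[V_i\mathbf 1\{|y_i|\le C'\}\big]\le C\,\mathbf E\{(\partial_iF)^2+\bar e_i^2\}.$$
The Efron–Stein inequality $\operatorname{Var}F\le\sum_i\mathbf EV_i$, together with (13), completes the proof. ∎
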